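\documentclass[a4paper,11pt]{article}

\usepackage{amsmath,amssymb}

\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\bZ}{\boldsymbol{Z}}
\newcommand{\bM}{\boldsymbol{M}}
\newcommand{\bE}{\boldsymbol{\epsilon}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\trans}{^{\mathrm{T}}}

\title{The cost in relaxation time of synergistic and redundant information sharing in Gaussian and non-Gaussian systems}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\maketitle

\begin{abstract}
\noindent A partial information decomposition (PID) splits the information that $n$ sources carry about a target into atoms, each describing a different way of sharing it. Here we ask how much of a given atom a system can carry, and which systems carry the most. We consider a univariate target, sources of arbitrary dimension and the minimum mutual information PID, and we limit the relaxation time $\tau$ of the system's Gibbs sampler, taken in the worst case over which sources are clamped. We measure information by the logarithmic reduction in prediction error, which for Gaussian systems is Shannon information. We show that each atom has a cost $C$, given by a semidefinite program, such that: (i) no system, whatever its distribution, carries more than $\log(1+\sqrt{\tau/C})$ nats of the atom; (ii) some Gaussian system carries at least $\log\sqrt{(\tau-1)/C}$ nats. Thus Gaussian systems are asymptotically optimal among all distributions, for every kind of synergy and redundancy. For a binary target, the same cost determines up to a constant factor the relaxation time needed for a fixed amount of Shannon information. We find that $n$-fold synergy has cost 2, that $n$-fold redundancy has cost of order $n$, that almost all atoms have polynomial cost, and that some atoms have exponential cost, and so occur in appreciable amounts only in exponentially slow systems. A corresponding law holds for first-order Gaussian autoregressive networks with independent unit noise.
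\end{abstract}

\section{Introduction}

Several `source' variables can hold information about a `target' variable in many different ways. It may be available from each source alone, or only from all of them together, or from any majority, and so on. Williams and Beer \cite{WB} proposed to split the total information into `atoms', one for each consistent list of the groups of sources that have access to it. Such a splitting is called a partial information decomposition (PID). Much of the subsequent literature concerns how the atoms should be defined. This paper concerns what a system must be like in order to carry them.

Our starting point is Barrett's study of Gaussian systems \cite{Barrett}. For two sources and a univariate target, he showed that a broad class of definitions all give the `minimum mutual information' (MMI) PID, which is now widely applied to data, e.g.~\cite{Luppi}. He also showed that linearity does not preclude synergy, and that Gaussian synergy diverges as the covariance matrix becomes singular. He suggested that variance might be a more natural basis than entropy for such analyses, and posed the treatment of more sources and other distributions as a challenge. The Gaussian PID has since been extended to multivariate targets and many sources \cite{Zhao,Sheelo,Kolchinsky}, and synergy has been shown to predominate in large random systems \cite{Liardi}. These studies evaluate the information shared in a given system or ensemble. They leave open how large each atom can be at a given distance from singularity, and whether non-linear systems can do better than linear ones.

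To compare Gaussian and non-Gaussian systems we need a distance from singularity that makes sense for both. We use the relaxation time $\tau$ of the dynamics in which each variable is repeatedly resampled given the others, while an arbitrary group of sources is held fixed (Section \ref{sec:prelims}). Like mutual information, it is unchanged by re-encoding the variables. After two examples (Section \ref{sec:examples}), we attach to each atom a number $C$, its cost, and prove our key result (Section \ref{sec:key}). For a univariate target and the MMI PID, with information measured by the logarithmic reduction in root mean square prediction error, the least relaxation time at which a system can carry $\Pi>0$ nats of the atom satisfies
\begin{equation}
C\,(e^{\Pi}-1)^2\;\leq\;\tau_{\min}\;\leq\;1+C\,e^{2\Pi}\,. \label{eq:intro}
\end{equation}
The lower bound holds for all distributions, discrete or continuous. The upper bound is achieved by a Gaussian system with multivariate sources. Thus one bit requires $\tau\geq C$ in any system, and is available at $\tau=4C+1$ in a Gaussian one. As $\Pi$ grows, the advantage of non-linearity disappears altogether. We prove a version for Shannon information when the target takes finitely many values. In Section \ref{sec:costs} we estimate the cost of particular atoms, finding that it ranges from a constant to an exponential in the number of sources. Section \ref{sec:dynamical} treats autoregressive networks and transfer entropy, and Section \ref{sec:discussion} discusses applications and limitations.

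Two lines of earlier work are close to ours. In statistical physics, correlation between a variable and a distant set of variables is known to force slow relaxation \cite{BKMP,MS}. Those inequalities concern distance, whereas \eqref{eq:intro} concerns an arbitrary pattern of access to the information, and has a matching converse. In computer science, patterns of access are realised by the linear-algebraic devices called span programs \cite{KW}, which have been used to share a secret among Gaussian variables \cite{DC}, and whose `witness size' characterizes quantum query complexity \cite{Reichardt}. Our cost is a variant of witness size. What is new here is that a span program can be extracted from the Gibbs sampler of an arbitrary distribution, and then turned into a Gaussian system of asymptotically equal performance.

\section{Notation and preliminaries} \label{sec:prelims}

A system consists of a non-constant target $X$ and sources $\bY_1,\ldots,\bY_n$. The target is real with finite variance, and the sources take values in any standard Borel spaces. For a group $G\subseteq[n]=\{1,\ldots,n\}$ we write $\bY_G$ for the sources in $G$, and $I(G)=I(X;\bY_G)$. Logarithms are natural. We denote the prediction residual and its variance by
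\begin{equation}
\xi_G=X-\E[X|\bY_G]\,,\qquad v(G)=\E\,\xi_G^2\,,
\end{equation}
and define the variance-based information $I^v(G)=\frac12\log[v(\emptyset)/v(G)]$. For jointly Gaussian variables $I^v=I$.

\subsection{Atoms and patterns}

A non-negative PID assigns an atom $\Pi_f\geq0$ to each non-constant monotone function $f:2^{[n]}\to\{0,1\}$, in such a way that $I(G)=\sum_{f(G)=1}\Pi_f$ for all $G$ \cite{WB,Gutknecht}. The groups with $f(G)=1$ are those with access to the atom. A \textit{pattern} $\alpha=(\cU,\cI)$ is a pair of non-empty families of groups, `uninformed' and `informed', such that no informed group is contained in an uninformed one. Throughout, $S$ denotes a member of $\cU$ and $T$ a member of $\cI$. We write $\Pi_\alpha$ for the sum of the atoms accessible to every $T$ and to no $S$. A single atom corresponds to the pattern $(f^{-1}(0),f^{-1}(1))$.

In the MMI PID, the atoms accessible to both of two groups $G,G'$ sum to $\min\{I(G),I(G')\}$. Hence if $I(G)\leq I(G')$, every non-zero atom accessible to $G$ is accessible to $G'$. The groups therefore have access to nested sets of atoms, and
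\begin{equation}
\Pi_\alpha=\Big[\min_{T\in\cI}I(T)-\max_{S\in\cU}I(S)\Big]_+\,, \label{eq:MMI}
\end{equation}
where $[x]_+=\max\{x,0\}$. Conversely, cutting the interval $[0,I([n])]$ at the values $I(G)$ produces such a PID. For Gaussian systems with a univariate target, it is the only non-negative PID in which the redundancy of two groups depends just on their separate joint distributions with the target; this is Barrett's theorem \cite{Barrett} applied to each pair of groups. For other systems we adopt \eqref{eq:MMI} as the definition. It has a direct meaning in any case, as the margin by which every informed group outperforms every uninformed one. We write $\Pi^v_\alpha$ for \eqref{eq:MMI} with $I^v$ in place of $I$.

\subsection{Relaxation time}

Give the target the index 0. For a square-integrable function $F$ of the system, and $i=0,\ldots,n$, let
\begin{equation}
D_iF=F-\E[F\,|\,\text{all variables except the $i$th}]\,.
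\end{equation}
Each $D_i$ is an orthogonal projection in $L^2$, and its range is orthogonal to all functions that do not depend on the $i$th variable. Write $\bar G=\{0\}\cup([n]\setminus G)$. The \textit{relaxation time} of the system is the least $\tau$ such that
\begin{equation}
\E\,\Var(F|\bY_G)\leq\tau\sum_{i\in\bar G}\|D_iF\|^2\qquad\text{for all $F$ and all $G\subseteq[n]$.} \label{eq:tau}
\end{equation}
This is the inverse spectral gap of the Gibbs sampler in which the sources in $G$ are clamped and every other variable is resampled at unit rate, in the worst case over $G$ and the clamped values. Taking $F=X$ and $G=\emptyset$ gives $v([n])\geq v(\emptyset)/\tau$, so all the $v(G)$ are positive when $\tau$ is finite.

Two properties will be useful. First, replacing $X$ by a function of $X$ cannot increase $\tau$, since for functions of the new system it can only increase each $\|D_iF\|$. Second, consider a Gaussian system with precision (inverse covariance) matrix $J$, and let $J_{\mathrm d}$ be the block-diagonal part of $J$, with one block per variable. Then the relaxation time is the least $\tau$ for which
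\begin{equation}
J\geq J_{\mathrm d}/\tau\,. \label{eq:gausstau}
\end{equation}
This is known \cite{Amit,ALZ}, and the argument is short. Write the centred system as $J^{-1/2}$ times a standard Gaussian vector. Conditioning on all variables but the $i$th amounts to conditioning on an orthogonal projection $Q_i$ of that vector, and $\sum_i(1-Q_i)=J^{1/2}J_{\mathrm d}^{-1}J^{1/2}$. On Hermite polynomials of degree $k\geq1$, $D_i$ acts as $1-Q_i^{\otimes k}\geq(1-Q_i)\otimes1\otimes\cdots\otimes1$, with equality for $k=1$. This proves the claim for $G=\emptyset$. Clamping replaces $J$ by a principal submatrix, which preserves \eqref{eq:gausstau}. In particular, a Gaussian relaxation time is at most the condition number of the covariance matrix, and diverges only at the singular limit.

\section{Synergy is cheap and redundancy is expensive} \label{sec:examples}

Consider first $n+1$ univariate Gaussian variables with density proportional to
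\begin{equation}
\exp\Big[-\tfrac12\Big(X+\sum_iY_i\Big)^2-\tfrac\eta2\Big(X^2+\sum_iY_i^2\Big)\Big]\,. \label{eq:eg1}
\end{equation}
By \eqref{eq:gausstau}, $\tau=(1+\eta)/\eta$. The residual variance of $X$ is $1/(1+\eta)$ given all the sources, and $(1+\eta)/[\eta(2+\eta)]$ given all but one. The $n$-fold synergy, i.e.~the atom accessible only to the whole set of sources, is therefore
\begin{equation}
\frac12\log\frac{\tau^2}{2\tau-1}=\frac12\log\frac\tau2+o(1)\qquad(\tau\to\infty)\,. \label{eq:eg1val}
\end{equation}
This does not depend on $n$.

Second, let $X$ have unit variance and let each source be $X$ plus independent Gaussian noise of variance $1/s$. The $n$-fold redundancy, i.e.~the atom accessible to every source, is $\frac12\log(1+s)$. Here \eqref{eq:gausstau} gives $1/\tau=1-\sqrt{ns/(1+ns)}$, so for large $\tau$ the redundancy is $\frac12\log(\tau/2n)+o(1)$. The many copies hold the target in place, and the system is $n$ times slower for the same amount of information.

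In both examples the atom grows as half the logarithm of $\tau$ divided by a constant. We now show that this is the general law, and that the best constant can always be achieved by a Gaussian system.

\section{The capacity of a partial information atom} \label{sec:key}

\subsection{Definition of the cost}

The \textit{cost} $C=C(\alpha)$ of a pattern is the least $c$ for which a real Hilbert space contains vectors $e_T$ ($T\in\cI$) and $r^S_i$ ($S\in\cU$, $i\in\bar S$) satisfying, for all $S$ and $T$,
\begin{gather}
|e_T|\leq1\,,\qquad\sum_{i\in\bar S}|r_i^S|^2\leq c\,, \label{eq:cost1}\\
\ip{r_0^S}{e_T}=1\,,\qquad\sum_{i\in\bar S}\ip{r_i^S}{e_T}=0\,,\qquad\ip{r_i^S}{e_T}=0\quad(i\in[n]\setminus(S\cup T))\,. \label{eq:cost2}
\end{gather}
Informally, $e_T$ is a constraint that ties the target to the sources in $T$. The vectors $r_i^S$ describe a fluctuation that moves the target, leaves the sources in $S$ untouched, and respects every constraint.

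The conditions are linear in the Gram matrix of the vectors, so $C$ is the value of a semidefinite program. It is feasible: take the $e_T$ orthonormal, $r_0^S=\sum_Te_T$ and $r_i^S=-\sum_{T\ni i}e_T/|T\setminus S|$. This shows that $C\leq2|\cI|\leq2^{n+1}$. The minimum is attained, by compactness, and $C\geq|r_0^S|^2\geq1$.

\subsection{Gaussian systems are asymptotically optimal} \label{sec:main}

Our key result is the following. \textit{Let $\alpha$ be a pattern on any number of sources, with cost $C$, and let $\tau>1$. Then every system with relaxation time at most $\tau$, whatever its distribution, satisfies}
\begin{equation}
\Pi^v_\alpha\leq\log\Big(1+\sqrt{\tau/C}\Big)\,, \label{eq:upper}
\end{equation}
\textit{and there is a jointly Gaussian system, with a univariate target, sources of dimension at most $|\cI|$ and relaxation time at most $\tau$, for which}
\begin{equation}
\Pi_\alpha=\Pi^v_\alpha\geq\log\sqrt{(\tau-1)/C}\,. \label{eq:lower}
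\end{equation}
These bounds rearrange to \eqref{eq:intro}. They imply that the supremum of $\Pi_\alpha^v$ over all systems and the supremum over Gaussian systems differ by less than one nat for every $\tau$, and that both equal $\frac12\log(\tau/C)+o(1)$ as $\tau\to\infty$.
\\

\underline{Proof:} We begin with a standard fact about tensor products. Suppose that $x_{ST}=\ip{p_S}{q_T}$, for vectors with $\max_S|p_S|\cdot\max_T|q_T|\leq\varepsilon<1$. Rescale so that $|p_S|^2,|q_T|^2\leq\varepsilon$, and put $\hat p_S=\bigoplus_{k\geq0}p_S^{\otimes k}$ and $\hat q_T=\bigoplus_{k\geq0}q_T^{\otimes k}$. Summing geometric series gives
\begin{equation}
\ip{\hat p_S}{\hat q_T}=\frac1{1-x_{ST}}\,,\qquad|\hat p_S|^2,\,|\hat q_T|^2\leq\frac1{1-\varepsilon}\,. \label{eq:tensor}
\end{equation}
Also $\ip{\omega}{\hat q_T}=1$, where $\omega$ is the unit vector in the summand $k=0$.

Next we extract a solution of \eqref{eq:cost1}--\eqref{eq:cost2} from an arbitrary system satisfying \eqref{eq:tau}. For use in Section \ref{sec:shannon}, we allow all functions to depend on an extra parameter $\lambda$, ranging over a space with a finite measure $\mu$. Norms and inner products are taken with respect to the product of $\mu$ and the distribution of the system. The operators $D_i$ act at each fixed $\lambda$, so \eqref{eq:tau} remains true after integration over $\lambda$. Let $\phi$ be a square-integrable function of $(X,\lambda)$, and suppose that we have:
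\begin{itemize}
\item[(a)] for each $T$, a function $g_T$ of $(\bY_T,\lambda)$ such that $h_T=\phi-g_T$ has norm at most $K_1$;
\item[(b)] for each $S$, a function $u_S$ of norm at most $K_2$, with $\E[u_S|\bY_S]=0$ at each $\lambda$, and $\ip{u_S}{\phi}=1$;
\item[(c)] a representation of $x_{ST}=\ip{u_S}{h_T}$ as $\ip{p_S}{q_T}$, with $\max|p_S|\cdot\max|q_T|\leq\varepsilon<1$.
\end{itemize}
We claim that
\begin{equation}
(1-\varepsilon)\sqrt C\leq K_1K_2\sqrt\tau\,. \label{eq:core}
\end{equation}

By (b) and \eqref{eq:tau}, for every $F$,
\begin{equation}
|\ip{u_S}{F}|=\big|\ip{u_S}{F-\E[F|\bY_S]}\big|\leq K_2\sqrt\tau\,\Big(\sum_{i\in\bar S}\|D_iF\|^2\Big)^{1/2}\,.
\end{equation}
Hence $\ip{u_S}{F}$ is a bounded linear functional of $(D_iF)_{i\in\bar S}$. By the Riesz representation theorem there are functions $u_i^S$ in the range of $D_i$ such that $\ip{u_S}{F}=\sum_i\ip{u^S_i}{D_iF}=\sum_i\ip{u_i^S}{F}$, i.e.
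\begin{equation}
u_S=\sum_{i\in\bar S}u_i^S\,,\qquad\sum_{i\in\bar S}\|u_i^S\|^2\leq\tau K_2^2\,.
\end{equation}
Now $u_i^S$ is orthogonal to every function that does not depend on the $i$th variable. So for $i\geq1$ it is orthogonal to $\phi$, and also to $h_T$ if $i\notin T$, while $u_0^S$ is orthogonal to $g_T$. It follows that
\begin{equation}
\ip{u_0^S}{h_T}=\ip{u_0^S}{\phi}=\ip{u_S}{\phi}=1\,,\qquad\sum_{i\in[n]\setminus S}\ip{u_i^S}{h_T}=-(1-x_{ST})\,.
\end{equation}
These are the equations \eqref{eq:cost2}, apart from the error $x_{ST}$, which we remove using \eqref{eq:tensor}. With $\beta=K_1/\sqrt{1-\varepsilon}$, put
\begin{equation}
e_T=\beta^{-1}h_T\otimes\hat q_T\,,\qquad r_0^S=\beta\,u_0^S\otimes\omega\,,\qquad r_i^S=\beta\,u_i^S\otimes\hat p_S\quad(i\geq1)\,.
\end{equation}
Then \eqref{eq:cost2} holds exactly, $|e_T|\leq1$, and $\sum_i|r_i^S|^2\leq\tau K_1^2K_2^2/(1-\varepsilon)^2$. This proves \eqref{eq:core}.

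To obtain \eqref{eq:upper}, let $a=\min_Sv(S)$ and $b=\max_Tv(T)$. We may assume that $b<a$, so that $e^{\Pi^v_\alpha}=\sqrt{a/b}$. With no parameter $\lambda$, take $\phi=X$, $h_T=q_T=\xi_T$ and $u_S=p_S=\xi_S/v(S)$. Then (a)--(c) hold with $K_1=\sqrt b$, $K_2=1/\sqrt a$ and $\varepsilon=\sqrt{b/a}$. Thus \eqref{eq:core} reads $(\sqrt{a/b}-1)\sqrt C\leq\sqrt\tau$, which is \eqref{eq:upper}.

We now construct the Gaussian system. Take an optimal solution of \eqref{eq:cost1}--\eqref{eq:cost2}, and project all the $r_i^S$ onto the span $H$ of the $e_T$. This preserves the conditions. A vector in $H$ is determined by its inner products with the $e_T$. So $r_0^S$ is now a vector $r_0$ independent of $S$, and $\sum_{i\in\bar S}r_i^S=0$. Define subspaces
\begin{equation}
H_0=\mathbb{R}r_0\,,\qquad H_i=\{h\in H:\ip{h}{e_T}=0\text{ whenever }i\notin T\}\,,
\end{equation}
so that $r_i^S\in H_i$. Let $B:H_0\oplus\cdots\oplus H_n\to H$ be the map that adds the components, and let $\eta=1/(\tau-1)$. Let $\bZ=(Xr_0,\bY_1,\ldots,\bY_n)$ be the centred Gaussian vector in $H_0\oplus\cdots\oplus H_n$ with precision
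\begin{equation}
J=B\trans B+\eta\,.
\end{equation}
This generalizes \eqref{eq:eg1}. Each diagonal block of $J$ is $1+\eta$ times the identity, and $J\geq\eta=J_{\mathrm d}/\tau$. So by \eqref{eq:gausstau} the relaxation time is at most $\tau$.

The covariance of $B\bZ$ is $B(B\trans B+\eta)^{-1}B\trans\leq1$. For an informed group,
\begin{equation}
\ip{B\bZ}{e_T}=X+\sum_{i\in T}\ip{\bY_i}{e_T}\,,
\end{equation}
and this has variance at most 1. Hence $v(T)\leq1$. For an uninformed group, let $z$ be the vector with components $r_i^S$ for $i\in\bar S$, and zero for $i\in S$. Then $Bz=0$, so $z\trans Jz=\eta|z|^2\leq\eta C$. The residual $\xi_S$ is $X$ minus a linear function of $\bY_S$, so it has the form $w\trans\bZ$ with $w\trans z=1$. By the Cauchy--Schwarz inequality,
\begin{equation}
v(S)=w\trans J^{-1}w\geq\frac{1}{z\trans Jz}\geq\frac{\tau-1}{C}\,.
\end{equation}
This proves \eqref{eq:lower}. QED.

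\subsection{Shannon information for a discrete target} \label{sec:shannon}

Outside the Gaussian case, Shannon information cannot be bounded in terms of $\tau$ alone. For example, let $X$ be uniform on $q$ values, and let a single source reveal it with probability $\frac12$ and otherwise be blank. The information is $\frac12\log q$, but $\tau=2+\sqrt2$ for every $q\geq2$. For a fixed number of target values, however, the same cost applies.

\textit{If $X$ takes $q$ values, then for arbitrary sources}
\begin{equation}
\Pi_\alpha\leq\pi q\sqrt{\tau/C}\,. \label{eq:shannon}
\end{equation}
\textit{Conversely, for each $\delta\in(0,\log2)$ there is a constant $c_\delta$, independent of $n$ and $\alpha$, and a system with a binary target and Gaussian sources, for which $\Pi_\alpha\geq\delta$ and $\tau\leq c_\delta C$.} Thus the least relaxation time at which a binary target can have $\delta$ nats of Shannon information in the pattern $\alpha$ lies between $\delta^2C/40$ and $c_\delta C$.
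\\

\underline{Proof:} We express conditional entropy as a weighted squared prediction error. Let $\lambda=(x,s)$, where $x$ is a value of the target and $s>0$. Let $\mu$ be counting measure times $\mathrm{d}s/[2\sqrt s\,(1+s)]$, which has total mass $\pi q/2$. Put $\phi=\mathbf 1\{X=x\}$ and $P_G=\Pr(X=x|\bY_G)$, and define
\begin{equation}
g_G=\frac{(1+s)P_G}{P_G+s}\,,\qquad h_G=\phi-g_G\,,\qquad w=2\sqrt s\left(\frac\phi s+\frac{1-\phi}{1+s}\right)\,.
\end{equation}
Then $|h_G|\leq1$. Checking the cases $\phi=0$ and $\phi=1$ gives
\begin{equation}
wh_G=2\sqrt s\;\frac{\phi-P_G}{P_G+s}\,.
\end{equation}
Given $\bY_G$, this has mean zero and variance $4sP_G(1-P_G)/(P_G+s)^2\leq1$. In particular it is orthogonal to $g_G$, and so
\begin{equation}
\|\sqrt w\,h_G\|^2=\ip{wh_G}{\phi}=\sum_x\E\int_0^\infty\frac{P_G(1-P_G)}{(P_G+s)(1+s)}\,\mathrm{d}s=-\sum_x\E\,P_G\log P_G=H(X|\bY_G)\,.
\end{equation}
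Let $a=\min_SH(X|\bY_S)$ and $b=\max_TH(X|\bY_T)$. We may assume $b<a$, so that $\Pi_\alpha=a-b$. Take
\begin{equation}
u_S=\frac{wh_S}{H(X|\bY_S)}\,,\qquad p_S=\frac{\sqrt w\,h_S}{H(X|\bY_S)}\,,\qquad q_T=\sqrt w\,h_T\,.
\end{equation}
Then (a)--(c) hold with $K_1=\sqrt{\pi q/2}$, $K_2=K_1/a$ and $\varepsilon=\sqrt{b/a}$. Since $a-b=a(1-\varepsilon^2)\leq2a(1-\varepsilon)$, the bound \eqref{eq:shannon} follows from \eqref{eq:core}.

For the converse, take the Gaussian system of Section \ref{sec:main} with $\tau=1+\theta^2C$ and $\theta\geq1$, so that $v(S)\geq\theta^2$ and $v(T)\leq1$. Replace $X$ by the parity $X'$ of $\lfloor X/\sqrt\theta\rfloor$, which does not increase the relaxation time. Shifting $X$ by $\sqrt\theta$ flips $X'$. Given $\bY_S$, $X$ is Gaussian with standard deviation at least $\theta$, so this shift changes its distribution by at most $\theta^{-1/2}$ in total variation. Hence the conditional probabilities of the two values of $X'$ differ by at most $\theta^{-1/2}$.

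An informed group can guess $X'$ by applying the same quantization to $\E[X|\bY_T]$. It errs only if $|\xi_T|>\theta^{1/4}$, or if $X$ is within $\theta^{1/4}$ of a multiple of $\sqrt\theta$. The first event has probability at most $\theta^{-1/2}$. The density of $X$ is unimodal and at most $1/\theta$, so the second has probability at most $2\theta^{1/4}(\theta^{-1/2}+\theta^{-1})$. By Fano's inequality, $H(X'|\bY_T)\to0$ as $\theta\to\infty$, while $H(X'|\bY_S)\to\log2$. Both limits are uniform in $n$ and $\alpha$, so a sufficiently large $\theta$, depending only on $\delta$, gives the result. QED.

\section{The cost of particular atoms} \label{sec:costs}

We first set up one tool for upper bounds and one for lower bounds. Let $W=W(\alpha)$ be the least $w$ for which there are vectors $a_i^S$ ($i\in[n]\setminus S$) and $b_i^T$ ($i\in T$) with
\begin{equation}
\sum_{i\in T\setminus S}\ip{a_i^S}{b_i^T}=1\,,\qquad\sum_i|a_i^S|^2\leq w\,,\qquad\sum_i|b_i^T|^2\leq w\,. \label{eq:W}
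\end{equation}
This is the optimal witness size of a monotone span program for $\alpha$, in canonical form \cite{Reichardt}. Since the two families can be rescaled by reciprocal factors, only the product of the two bounds matters. We write $a^S=\bigoplus_ia_i^S$ and $b^T=\bigoplus_ib_i^T$, with the undefined components set to zero. We have $W\geq1$, and
\begin{equation}
\sqrt C-1\leq W\leq\sqrt{nC}\,. \label{eq:CW}
\end{equation}
For the first inequality take $e_T=(1,b^T)/\sqrt{1+W}$, $r_0^S=\sqrt{1+W}\,(1,0)$ and $r_i^S=-\sqrt{1+W}\,(0,a_i^S)$, with $a_i^S$ placed in the $i$th summand. For the second take $a_i^S=-r_i^S$ and $b_i^T=e_T$.

Now let $\Gamma$ be any real matrix whose rows are labelled by uninformed groups and whose columns are labelled by informed groups, with repetitions allowed. Let $\Gamma_i$ be obtained by setting to zero the entries for which $i\notin T\setminus S$. Then, in operator norm,
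\begin{equation}
\|\Gamma\|^2\leq(C-1)\Big\|\sum_i\Gamma_i\trans\Gamma_i\Big\|\,,\qquad\|\Gamma\|\leq W\max_i\|\Gamma_i\|\,. \label{eq:adv}
\end{equation}
These are forms of the adversary bound \cite{HLS}. To see the first, note that for unit vectors $y$ and $z$, \eqref{eq:cost2} gives
\begin{equation}
y\trans\Gamma z=-\sum_S\sum_{i\in[n]\setminus S}\Big\langle y_Sr_i^S,\,\sum_T\Gamma_i(S,T)z_Te_T\Big\rangle\,.
\end{equation}
Apply the Cauchy--Schwarz inequality, using $\sum_{i\geq1}|r_i^S|^2\leq C-1$. The second follows in the same way from \eqref{eq:W}.

Finally, for $t\in(0,1)$ and a group $G$, let $\Phi_t(G)$ be the tensor product of $n$ unit vectors in the plane, the $i$th being $(\sqrt t,\sqrt{1-t})$ if $i\in G$ and $(1,0)$ otherwise. Then $\ip{\Phi_t(G)}{\Phi_t(G')}=t^{|G\triangle G'|/2}$, where $\triangle$ denotes symmetric difference.

\subsection{Example 1: Threshold atoms}

\textit{The atom accessible to precisely the groups of at least $k$ sources has}
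\begin{equation}
n-k+2\leq C\leq\big(1+2\sqrt{n-k+1}\big)^2\,,\qquad W=\sqrt{k(n-k+1)}\,. \label{eq:threshold}
\end{equation}
The value of $W$ is familiar from \cite{Reichardt}.
\\

\underline{Proof:} It suffices to consider $|S|=k-1$ and $|T|=k$, since subsets of $S$ and supersets of $T$ can reuse the same vectors. Put $m=n-k+1$. Let $\Gamma(S,T)$ be 1 if $S\subset T$ and 0 otherwise. Its row sums are $m$ and its column sums are $k$, so $\|\Gamma\|^2=km$. Also $\Gamma_i\trans\Gamma_i$ is diagonal with entries $\mathbf 1\{i\in T\}$. The lower bounds follow from \eqref{eq:adv}.

For the upper bounds we use vector-valued functions of $t\in(0,1)$. If $i\in T\setminus S$ then $|S\triangle(T\setminus\{i\})|=2(|T\setminus S|-1)$, and so
\begin{equation}
\int_0^1\ip{\Phi_t(S)}{\Phi_t(T\setminus\{i\})}\,\mathrm{d}t=\frac1{|T\setminus S|}\,. \label{eq:beta}
\end{equation}
Thus $a_i^S=\Phi_t(S)$ and $b_i^T=\Phi_t(T\setminus\{i\})$ give $W\leq\sqrt{km}$. Next, let $f_T=(2\sqrt{1-t})^{-1/2}\,\Phi_t(T)$. Let $h_i^S$ be $(2\sqrt{1-t})^{1/2}\,\Phi_t(S)$ with the $i$th tensor factor replaced by $(0,1/\sqrt{1-t})$. Then $|f_T|=1$, $|h_i^S|^2=4$ and, as in \eqref{eq:beta}, $\ip{h_i^S}{f_T}=\mathbf 1\{i\in T\}/|T\setminus S|$. For $\sigma\in(0,1)$, the vectors
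\begin{equation}
e_T=\big(\sigma,\sqrt{1-\sigma^2}\,f_T\big)\,,\qquad r_0^S=(1/\sigma,0)\,,\qquad r_i^S=\big(0,-h_i^S/\sqrt{1-\sigma^2}\big)
\end{equation}
give $C\leq1/\sigma^2+4m/(1-\sigma^2)$. The minimum over $\sigma$ is $(1+2\sqrt m)^2$. QED.
\\

So the cost of a threshold atom is set by the number of sources whose loss it survives, and not by the number needed to read it. For $k=n$ the bound $C\leq2|\cI|$ gives $C=2$ exactly. By \eqref{eq:eg1val}, the simple system \eqref{eq:eg1} is therefore an asymptotically optimal carrier of variance-based $n$-fold synergy among all distributions. For $k=1$, no distribution improves on the second example of Section \ref{sec:examples} by more than a constant factor in the large-$\tau$ limit.

\subsection{Example 2: Almost all atoms have polynomial cost}

\textit{If $\ell\geq1$ and $|S|<|T|+\ell$ for all $S$ and $T$, then}
\begin{equation}
W\leq n(2n+2)^{\ell/2}\,. \label{eq:typical}
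\end{equation}
Korshunov \cite{Korshunov} showed that there is a constant $c$ such that a proportion tending to 1 of the monotone functions on $2^{[n]}$ equal 0 on all sets of size below $n/2-c$, and equal 1 on all sets of size above $n/2+c$. Hence, by \eqref{eq:CW}, almost all atoms have cost at most a fixed power of $n$.
\\

\underline{Proof:} Let $T'$ range over the sets $T\setminus\{i\}$ with $i\in T$, so that $|S|\leq|T'|+\ell$. We show that for each $t\in(0,1)$ the matrix $t^{|T'\setminus S|}$ consists of inner products between vectors of norm at most 1, indexed by $S$, and vectors of norm at most $(2n+2)^{\ell/2}$, indexed by $T'$.

For $t\geq1/(2n+2)$, use $t^{(m-|S|)/2}\Phi_t(S)$ and $t^{(|T'|-m)/2}\Phi_t(T')$, where $m=\max_S|S|$. For smaller $t$, use the standard basis vectors and the columns of the matrix. If $|T'\setminus S|=j$ then $|S\setminus T'|\leq j+\ell$, so for given $T'$ there are at most $(n+1)^{2j+\ell}$ such $S$. The squared norm of a column is therefore at most $(n+1)^\ell\sum_{j\geq0}4^{-j}\leq(2n+2)^\ell$.

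Regard these vectors as functions of $t$, and take $a_i^S$ to be the one indexed by $S$, and $b_i^T$ the one indexed by $T\setminus\{i\}$. For $i\in T\setminus S$ their inner product is $\int_0^1t^{|T\setminus S|-1}\mathrm{d}t=1/|T\setminus S|$. So the equation in \eqref{eq:W} holds, with bounds $n$ and $n(2n+2)^\ell$ on the two sums. QED.

\subsection{Example 3: Atoms with exponential cost} \label{sec:hard}

\textit{There is a constant $c>0$ such that, for all large $n$, some atom on $n$ sources has $C\geq2^{cn}$.} Since always $C\leq2^{n+1}$, the greatest cost is $2^{\Theta(n)}$. By \eqref{eq:upper} and \eqref{eq:shannon}, any system with relaxation time at most $2^{cn/2}$ carries only an exponentially small amount of this atom, whether measured by variance or, for a binary target, by entropy. There is no restriction here on the dimension or alphabet of the sources.

The construction uses the pattern matrix method \cite{Sherstov}, applied to parity constraints on a graph as in \cite{GP}. Such methods are known to give exponential bounds on the size of monotone span programs \cite{PR} (see also \cite{Jeffery}). Here we need operator norms in place of ranks.
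\\

\underline{Proof:} There is a $\gamma>0$ such that for every large even $N$ there is a 3-regular graph on $N$ vertices in which each vertex set $R$ with $|R|\leq N/2$ has an edge boundary $\partial R$ of size at least $\gamma|R|$ \cite{Bollobas}. Take such a graph, with edge set $L$, and give its vertices signs $c_j=\pm1$ whose product is $-1$. Define a $4\times4$ matrix $g$, indexed by $\mathbb{Z}_4$, by $g(x,y)=1$ if $x+y\in\{0,1\}$ and $g(x,y)=-1$ otherwise. Its rows and columns sum to zero, and $\|g\|=4/\sqrt2$. For $x,y\in\mathbb{Z}_4^L$ and a vertex $j$, put
\begin{equation}
s_j(x,y)=c_j\prod_{l\ni j}g(x_l,y_l)\,.
\end{equation}
Each edge has two ends, so $\prod_js_j=-1$, and $s_j=-1$ for at least one $j$.

There are $n=64N$ sources, labelled by pairs $(j,a)$, where $a$ assigns elements of $\mathbb{Z}_4$ to the three edges at $j$. Let $x|_j$ denote the restriction of $x$ to those edges. Let $S_x$ consist of all sources except the pairs $(j,x|_j)$. Let $T_y$ consist of the pairs $(j,a)$ such that $s_j(x,y)=-1$ when $x|_j=a$. Then $T_y\setminus S_x$ is never empty. So the atom accessible to precisely the groups containing some $T_y$ is inaccessible to every $S_x$.

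With $k=N/2-1$, define
\begin{equation}
\Gamma(x,y)=\sum_{|R|\leq k}\;\prod_{j\in R}s_j(x,y)\,.
\end{equation}
Up to sign, the term for $R$ is a tensor product of a copy of $g$ for each edge in $\partial R$ and an all-ones matrix for each other edge. Its norm is $4^{|L|}2^{-|\partial R|/2}$. The graph is connected and $k<N/2$, so distinct sets $R$ have distinct boundaries. Because the rows and columns of $g$ sum to zero, distinct terms then have orthogonal row spaces and orthogonal column spaces. The norm of any sum of terms is thus the largest of their norms. In particular $\|\Gamma\|=4^{|L|}$, from $R=\emptyset$.

For a source $i=(j,a)$, the entries kept in $\Gamma_i$ form a submatrix on which $s_j=-1$. There the terms for $R$ and $R\cup\{j\}$ cancel whenever $j\notin R$ and $|R|<k$. Only terms with $|R|=k$ survive, and passing to a submatrix cannot increase the norm. Hence $\|\Gamma_i\|\leq4^{|L|}2^{-\gamma k/2}$, and \eqref{eq:adv} gives $C\geq2^{\gamma k}/n$. For other values of $n$, add fewer than 128 sources that belong to every $S_x$ and to no $T_y$. QED.

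\section{Dynamical systems} \label{sec:dynamical}

So far the system has been a single joint distribution. We now turn to stationary multivariate autoregressive (MVAR) networks
\begin{equation}
\bM_t=A\bM_{t-1}+\bE_t\,,\qquad\|A\|\leq\rho<1\,, \label{eq:MVAR}
\end{equation}
of any finite size, in which all the noise terms are independent standard Gaussians. The target $X_t$ is one component of $\bM_t$. The sources are the infinite pasts of $n$ disjoint sets of components. We write $t_\rho=1/(1-\rho)$. If $A$ is symmetric with norm $\rho$, this is the decay time of the slowest mode.

In this setting the price of an atom is $W$. \textit{Every network of the form \eqref{eq:MVAR} satisfies}
\begin{equation}
\Pi_\alpha\leq\log\left(1+\frac{2t_\rho}W\right)\,, \label{eq:dynupper}
\end{equation}
\textit{and for every $\alpha$ and $\rho$ there is such a network, with $A$ symmetric, for which}
\begin{equation}
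\Pi_\alpha\geq\frac12\log\frac{t_\rho}{8W}\,. \label{eq:dynlower}
\end{equation}
Thus the least $t_\rho$ that permits one bit of the atom lies between $W/2$ and $32W$.
\\

\underline{Proof:} The spectral density of \eqref{eq:MVAR} has eigenvalues between $m_-=(1+\rho)^{-2}$ and $m_+=(1-\rho)^{-2}$. So does the covariance matrix $\Sigma$ of $X_t$ and the last $p$ states of the sources. We prove \eqref{eq:dynupper} for these truncated sources; the full statement follows as $p\to\infty$.

Let $w_G=(1,-\beta^G)$ be the coefficient vector of the residual $\xi_G$, so that $\beta^G$ vanishes outside $G$. Since $\xi_G$ is uncorrelated with $\bY_G$, we have $\Sigma w_G=(v(G),c^G)$, where $c^G$ vanishes on $G$. The eigenvalue bounds give $|\beta^T|^2\leq v(T)/m_-$ and $|c^S|^2\leq m_+v(S)$. From $\E\,\xi_S\xi_T=w_T\trans\Sigma w_S$ we obtain
\begin{equation}
\sum_{i\in T\setminus S}\ip{c_i^S/v(S)}{\beta_i^T}=1-x_{ST}\,,\qquad x_{ST}=\E\,\xi_S\xi_T/v(S)\,.
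\end{equation}
Let $a=\min_Sv(S)$ and $b=\max_Tv(T)$, and assume $b<a$. Tensoring with the vectors in \eqref{eq:tensor}, for $\varepsilon=\sqrt{b/a}$, yields a solution of \eqref{eq:W}. It shows that $W(1-\varepsilon)\leq\varepsilon\sqrt{m_+/m_-}$, i.e.
\begin{equation}
e^{\Pi_\alpha}\leq1+\sqrt{m_+/m_-}\,/W\,. \label{eq:spectral}
\end{equation}
Since $\sqrt{m_+/m_-}\leq2t_\rho$, this gives \eqref{eq:dynupper}.

For \eqref{eq:dynlower}, take a finite-dimensional optimal solution of \eqref{eq:W}, rescaled so that $|a^S|\leq1$ and $|b^T|\leq W$. Let $\bM_t=(X_t,\bY_t)$, where $\bY_t$ lies in the same direct sum as $a^S$ and $b^T$, and source $i$ is the past of the $i$th summand. Let $P$ be the orthogonal projection onto the span of the vectors $(1,a^S)$, and put $A=\rho P$.

The unit vector along $(1,a^S)$ is an eigenvector of $A$. The component of the process in that direction has variance $1/(1-\rho^2)$, and is independent of the orthogonal part of the process, which determines $\bY_S$ at all times. The squared coefficient of this component in $X_t$ is $1/(1+|a^S|^2)\geq\frac12$. Hence $v(S)\geq1/[2(1-\rho^2)]\geq t_\rho/4$.

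Now let $s_t$ be the first component of $P\bM_t$. Then $s_t=\rho s_{t-1}+\zeta_t$, where $\zeta_t$ is white noise of variance at most 1, and $X_t$ is $\rho s_{t-1}$ plus independent noise of variance 1. By \eqref{eq:W}, $P(1,-b^T)=0$. It follows that
\begin{equation}
\ip{b^T}{\bY_t}=s_t+\nu_t\,,\qquad\nu_t=\ip{(0,b^T)}{(1-P)\bE_t}\,,
\end{equation}
where $\nu_t$ is white, independent of $\zeta$, and has variance at most $W^2$. With $g=1/W$, the group $T$ can form the estimate $\hat s_t=(1-g)\rho\hat s_{t-1}+g\ip{b^T}{\bY_t}$. Its error obeys $d_t=(1-g)(\rho d_{t-1}+\zeta_t)-g\nu_t$, so the error variance $V$ satisfies $V\leq(1-g)^2(V+1)+1$. Therefore $v(T)\leq1+V\leq2/[g(2-g)]\leq2W$, and \eqref{eq:dynlower} follows. QED.
\\

By \eqref{eq:threshold}, one bit of $n$-fold synergy requires a network of this kind to have $1-\rho$ of order $1/\sqrt n$ or less, and one bit of the majority atom requires order $1/n$ or less. Both orders can be achieved. For the atoms of Section \ref{sec:hard}, $1-\rho$ must be exponentially small.

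The proof of \eqref{eq:spectral} used only the eigenvalue bounds. It therefore holds for any stationary Gaussian process whose spectral density lies between $m_-$ and $m_+$. Conditioning on further variables preserves these bounds, since it replaces $\Sigma^{-1}$ by a principal submatrix. So \eqref{eq:dynupper} and \eqref{eq:spectral} also bound the MMI decomposition of transfer entropy, in which $I(G)$ is conditioned on the past of the target.

\section{Discussion} \label{sec:discussion}

\subsection{Summary}

We have determined how much information a system with a univariate target can hold in each atom of the MMI PID, for any number of sources. When information is measured by prediction error, the answer is $\frac12\log(\tau/C)+o(1)$ for large relaxation time $\tau$, where the cost $C$ depends only on which groups have access to the atom. The same cost governs Shannon information about a binary target, up to constant factors.

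Gaussian systems attain this limit. Synergy is often associated with non-linear mechanisms such as the exclusive-or, and Barrett's examples showed that these are not needed for its existence. Our result shows that they bring no asymptotic gain in efficiency either. If a system of any distribution carries $\Pi\geq\log2$ variance-based nats of an atom at relaxation time $\tau$, then by \eqref{eq:intro} a Gaussian system carries as much at relaxation time at most $4\tau+1$.

The atoms differ greatly in cost. Synergy of the highest order has constant cost, and redundancy has linear cost. Almost every atom is available at polynomial relaxation time, but some cannot be carried in appreciable amounts by any system that relaxes in less than exponential time.

\subsection{Application to neuroscience}

Analyses of neural recordings commonly apply the MMI PID to a fitted Gaussian or MVAR model. The relaxation time of a fitted Gaussian model is a single eigenvalue computation, by \eqref{eq:gausstau}. Equations \eqref{eq:upper} and \eqref{eq:spectral} then give a ceiling for each atom. Atoms can be compared with their own ceilings, which matters because equal amounts of different atoms place very different demands on a system. The results of Section \ref{sec:dynamical} also give a precise link between synergy and proximity to instability: in a network of the form \eqref{eq:MVAR}, one bit of $n$-fold synergy is impossible unless the norm of the coupling is within $O(1/\sqrt n)$ of 1.

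\subsection{Final remarks}

For non-Gaussian systems our bounds concern the MMI PID, and other PIDs can assign larger values to some atoms. There is an exception when every uninformed group is contained in every informed one, as for $n$-fold synergy and $n$-fold redundancy. Any non-negative PID then assigns at most $I(T)-I(S)$ to the pattern, for each $S$ and $T$, so the upper bounds apply to all of them.

The relaxation time in \eqref{eq:tau} is that of an equilibrium dynamics, in the worst case over clamped sources. We make no claim about driven non-linear systems. The bounds \eqref{eq:upper} and \eqref{eq:lower} do not determine the size of the small atoms that may survive when $\tau$ is much less than $C$, and we do not expect the factor $q$ in \eqref{eq:shannon} to be optimal. Our optimal systems use multivariate sources, and the corresponding problem for univariate sources remains open, as does that for multivariate targets.

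\end{document}
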